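# Robust Web Extraction: Shorter Proofs and a Correction for the Probabilistic Tree-Edit Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dalvi, Bohannon and Sha model the evolution of a webpage by random edits to its tree. Their main theorem says that the probability of one tree turning into another can be computed within the Zhang–Shasha time bound. Their paper describes a transducer that works in one pass, but its formal definition lets insertions happen in any order. We show that the theorem depends on this difference.

For a one-pass insertion rule, which fits their recurrences, we give a short proof of the full bound. We write one identity for the source tree and one for the target tree, and multiply them. The resulting table also computes the value defined by their recurrences. For the formal definition taken literally, we show that exact computation is NP-hard, so that version of the theorem is false unless P = NP. Finally, we reprove their #P-hardness theorem for XPath robustness in a few lines, under either rule.

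## 1. INTRODUCTION

A wrapper extracts data from a webpage by following its tree structure, and it can break when that structure changes. To predict such breakage, Dalvi, Bohannon and Sha [4] define a random process that deletes, relabels and inserts nodes. Let $\mathbf P_\theta(T\mid S)$ be the probability that this process, with parameters $\theta$, turns a tree $S$ into a tree $T$.

Their main result [4, Theorem 2] is that this probability can be computed in time

$$O\big(|S|\,|T|\,\min(D(S),L(S))\,\min(D(T),L(T))\big),\tag{1}$$

where $D$ is the depth and $L$ is the number of leaves. Their argument uses two mutually recursive tables, a case analysis on pairs of forests, and a counting lemma imported from Zhang and Shasha [12].

**The Insertion Order Problem** Consider turning the empty forest into two leaves, `b` followed by `c`. The formal definition in [4] allows either leaf to be inserted first, and the two orders are equally likely. Equation (4) of [4] assumes that an inserted rightmost root is inserted last, so it counts only one of the two orders. The assumption is valid for a transducer that makes a single left-to-right pass, which is how [4] describes the process informally. We therefore distinguish a *free* insertion rule from a *one-pass* rule.

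**Contributions** We prove three results.

1. Under the one-pass rule, the bound (1) holds for every $\theta$. The proof examines each tree separately, uses one table, and relies on no outside result. The bound also holds for the value defined by the recurrences of [4].

2. Under the free rule, computing $\mathbf P_\theta(T\mid S)$ exactly is NP-hard, even for a fixed $\theta$ and trees of depth at most three. Thus we do not prove the main theorem for the literal definition in [4], and it has no proof unless P = NP.

3. Under either rule, computing the robustness of an XPath is #P-hard when the model, document and XPath form the input. This is Theorem 4 of [4] at full strength. Our proof needs no gadgets.

**Outline** Section 2 defines the two rules. Sections 3, 4 and 5 prove the three results, and they can be read independently. We discuss related work in Section 6 and conclude in Section 7.

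## 2. CHANGE MODEL

A forest is an ordered list of ordered trees with labels from a finite set $\Sigma$. Depth is the number of nodes on a longest root-to-leaf path. We write $[u]$ for the subtree at a node $u$ and $\lfloor u\rfloor$ for the forest of its children's subtrees. If $u$ is the rightmost root of $F$, then $F-[u]$ is $F$ without its last tree, and $F-u$ is $F-[u]$ followed by $\lfloor u\rfloor$.

Every nonempty forest can be written uniquely as

$$H=H'\;l(H''),$$

that is, a forest $H'$ followed by a tree with root label $l$ and children $H''$.

As in [4], $\theta$ consists of a stopping probability $0<p_{stop}<1$, deletion probabilities $p_{del}(l)$, and distributions $p_{ins}(\cdot)$ and $p_{sub}(l,\cdot)$ on $\Sigma$. A node used as an argument stands for its label.

The deletions and relabelings in [4] do not depend on the insertions, so we may perform them first. This splits the process into two stages.

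**Deletions and Substitutions** Independently, each node $u$ is deleted with probability $p_{del}(u)$, and its children take its place. A surviving node gets a label drawn from $p_{sub}(u,\cdot)$. Let $\alpha_F(H)$ be the probability that this stage turns $F$ into $H$.

**Insertions** The second stage maps $H$ to a random forest $\mathrm{Ins}(H)$. It is built from the following loop on a list of trees. With probability $p_{stop}$, halt. Otherwise, draw a label from $p_{ins}$, place a new node with that label above an interval of the current list, and repeat. The two rules differ in which intervals are allowed and in when the loop is called. All calls use independent randomness.

* *Free rule.* The loop $\pi_{ins}$ chooses uniformly among all $(k+1)(k+2)/2$ intervals of the $k$ current trees, including the $k+1$ empty ones. It is called once on each list of siblings, even an empty list:
$$\mathrm{Ins}\big(l_1(H_1)\cdots l_k(H_k)\big)=\pi_{ins}\big(l_1(\mathrm{Ins}(H_1))\cdots l_k(\mathrm{Ins}(H_k))\big).$$
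This is the formal definition of [4, Section 3], as illustrated by Example 1 there.

* *One-pass rule.* The loop $\rho$ chooses uniformly among the $k+1$ suffixes of the $k$ current trees, including the empty one. It is called at each position of a left-to-right scan:
$$\mathrm{Ins}(\emptyset)=\rho(\emptyset),\qquad \mathrm{Ins}\big(H'\,l(H'')\big)=\rho\big(\mathrm{Ins}(H')\;l(\mathrm{Ins}(H''))\big).$$
This is our formalization of the informal description in [4]. It produces the same forests as the free rule, but creates the new nodes in postorder.

Each rule calls its loop finitely many times, and each call halts with probability 1. Hence both rules define probability distributions.

Let $\beta_G(H)$ be the probability that $\mathrm{Ins}(H)=G$. Writing $P(F,G)$ for $\mathbf P_\theta(G\mid F)$, we have the finite sum

$$P(F,G)=\sum_H \alpha_F(H)\,\beta_G(H).\tag{2}$$

## 3. COMPUTING TRANSFORMATION PROBABILITIES

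In this section we use the one-pass rule. As in [4], an arithmetic operation takes unit time.

Let $F$ and $G$ be nonempty forests with rightmost roots $u$ and $v$, and let $k$ be the number of trees in $G-v$. Put

$$\delta=p_{del}(u),\qquad \iota=\frac{(1-p_{stop})\,p_{ins}(v)}{k+1},\qquad \mu=p_{stop}\,(1-\delta)\,p_{sub}(u,v).$$

**The Source** If $u$ is deleted, the first stage acts as it does on $F-u$. Otherwise $u$ becomes the rightmost root, while $F-[u]$ and $\lfloor u\rfloor$ are edited independently. So for $H=H'\,l(H'')$,

$$\alpha_F(H)-\delta\,\alpha_{F-u}(H)=(1-\delta)\,p_{sub}(u,l)\;\alpha_{F-[u]}(H')\;\alpha_{\lfloor u\rfloor}(H'').\tag{3}$$

For $H=\emptyset$ the left side is 0.

**The Target** An insertion above a suffix always creates the rightmost root. It can therefore produce $G$ only from $G-v$, and a round of $\rho$ makes this insertion with probability $\iota$. A run of $\rho$ that outputs $G$ either halts at once, or is a run that outputs $G-v$ with this insertion added before the halt. Thus, for any random forest $U$,

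$$\Pr[\rho(U)=G]=p_{stop}\Pr[U=G]+\iota\,\Pr[\rho(U)=G-v].$$

Taking $U=\mathrm{Ins}(H')\;l(\mathrm{Ins}(H''))$ gives

$$\beta_G(H)-\iota\,\beta_{G-v}(H)=p_{stop}\,\mathbf 1[l=label(v)]\;\beta_{G-[v]}(H')\;\beta_{\lfloor v\rfloor}(H'').\tag{4}$$

Taking $U=\emptyset$ shows that the left side is 0 for $H=\emptyset$.

**The Product** Multiply (3) by (4) and sum over $H$. On the right, the label $l$ is forced, and $H'$ and $H''$ range independently over all forests. Applying (2) to both sides, we get

$$\begin{aligned}P(F,G)-\delta P(F-u,G)-\iota P(F,G-v)+\delta\iota P(F-u,G-v)\qquad\\ =\mu\;P(F-[u],G-[v])\;P(\lfloor u\rfloor,\lfloor v\rfloor).\end{aligned}\tag{5}$$

If either argument of $P$ is empty, only $H=\emptyset$ contributes to (2). Hence

$$P(\emptyset,\emptyset)=p_{stop},\qquad P(F,\emptyset)=\delta P(F-u,\emptyset),\qquad P(\emptyset,G)=\iota P(\emptyset,G-v).\tag{6}$$

**The Table** Call a subforest of a tree $T$ a *prefix* if it consists of the first $j\ge0$ nodes, in postorder, of some subtree $[x]$. The tree $T$ is itself a prefix. If $G$ is a nonempty prefix of $[x]$, its rightmost root $v$ is its last node. Then $G-v$ and $G-[v]$ are shorter prefixes of $[x]$, and $\lfloor v\rfloor$ is a prefix of $[v]$. So (5) and (6) involve only prefixes of $S$ and $T$.

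A nonempty prefix is determined by its last node $v$ and its first node. The first node is the leftmost leaf of $[x]$, where $x$ is $v$ or an ancestor of $v$. Given $v$, there are at most $D(T)$ choices for $x$ and at most $L(T)$ choices for the leaf. Hence $T$ has at most $|T|\min(D(T),L(T))$ nonempty prefixes, and likewise for $S$.

Store the prefixes with a common first node in an array indexed by length. Subtree sizes then locate all arguments of (5) in constant time. The tree counts needed for $\iota$ are precomputed, using the fact that $G$ has one more tree than $G-[v]$. Filling the table in order of increasing size takes constant time per pair of prefixes. We have proved:

**THEOREM 1.** *Under the one-pass rule, for every $\theta$ and all trees $S$ and $T$, the probability $\mathbf P_\theta(T\mid S)$ can be computed in time*

$$O\big(|S|\,|T|\,\min(D(S),L(S))\,\min(D(T),L(T))\big).$$

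**EXAMPLE 1.** Let $S=\mathtt a(\mathtt b)$ and $T=\mathtt c$. Write $s=p_{stop}$ and $\iota=(1-s)\,p_{ins}(\mathtt c)$, and let $\delta_a,\delta_b$ be the two deletion probabilities. Two applications of (5) give

$$P(S,T)=\delta_a\delta_b\,\iota\,s+\delta_a(1-\delta_b)\,p_{sub}(\mathtt b,\mathtt c)\,s^3+(1-\delta_a)\,\delta_b\,p_{sub}(\mathtt a,\mathtt c)\,s^3.$$

The three terms correspond to keeping neither node, only `b`, or only `a`.

### 3.1 The Original Recurrences

The same table computes the value $\mathsf{DP}_1(S,T)$ defined in [4]. The recurrences there are

$$\begin{aligned}\mathsf{DP}_1(F,G)&=\mathsf{DP}_2(F,G)+p\,\mathsf{DP}_1(F,G-v),\\ \mathsf{DP}_2(F,G)&=p_1\,\mathsf{DP}_1(F-[u],G-[v])\,\mathsf{DP}_1(\lfloor u\rfloor,\lfloor v\rfloor)+p_2\,\mathsf{DP}_2(F-u,G).\end{aligned}$$

Here $p$ is the weight of inserting $v$ into $G-v$, while $p_1=p_{sub}(u,v)$ and $p_2=p_{del}(u)$. The boundary values are those of (6), together with $\mathsf{DP}_2(\emptyset,G)=0$.

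Use the first equation to eliminate $\mathsf{DP}_2$ from the second. The result is (5) with $(\delta,\iota,\mu)=(p_2,p,p_1)$. Our bound on the table did not use the values of these coefficients, so $\mathsf{DP}_1(S,T)$ is also computable in time (1). With $p=\iota$ and $p_1=\mu$, this value is exactly the one-pass probability.

## 4. HARDNESS UNDER FREE INSERTIONS

Under the free rule, identity (4) fails. The probability of each insertion depends on the current length of the list, and hence on which insertions came earlier. We show that the resulting sum over orders is hard to compute.

Here time is measured in bit operations. The result therefore also covers arithmetic algorithms whose intermediate numbers have polynomial length.

**THEOREM 2.** *Under the free rule, there is a fixed $\theta$ on two labels for which computing $\mathbf P_\theta(T\mid S)$ as an exact fraction is NP-hard under polynomial-time Turing reductions. This holds even when $D(S)=2$ and $D(T)=3$.*

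**PROOF.** Let $\Sigma=\{\mathtt a,\mathtt b\}$. In $\theta$, no node is deleted, every node keeps its label, $p_{ins}(\mathtt b)=1$, and $p_{stop}=1/2$.

We reduce from 3-PARTITION. Its input consists of positive integers $B,x_1,\dots,x_{3t}$ with $B/4<x_j<B/2$ and $\sum_j x_j=tB$. The question is whether the $x_j$ can be split into $t$ groups of sum $B$. This problem is NP-complete even when the numbers are written in unary [7].

Put $m=4t$ and $K=2tB+1$. Since $B\ge3$, we have $m+1<K$. Let $c_1,\dots,c_m$ be the numbers $2x_1,\dots,2x_{3t}$ followed by $t$ copies of $-2B$. For a permutation $\tau$ of $\{1,\dots,m\}$, define

$$s_i=c_{\tau(1)}+\dots+c_{\tau(i)},\qquad z(\tau)=\#\{1\le i\le m: s_i=0\}.$$

Each $s_i$ is even, $|s_i|<K$, and $s_m=0$. The zeros cut the sequence into $z(\tau)$ blocks of sum 0, and each block contains a copy of $-2B$. So $z(\tau)\le t$, and equality holds for some $\tau$ exactly when the partition exists.

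Let $p>K$ be a prime. Let $S_p$ be a root with $n=(m+1)p-1$ leaf children, with all nodes labeled `a`. Obtain $T_p$ by placing $m$ nodes labeled `b` above disjoint intervals of leaves, where the $j$-th interval has length $p+c_j+1$. These lengths are positive and sum to $mp+m\le n$. The root of $T_p$ has $p-1$ children.

The process calls $\pi_{ins}$ a total of $n+2$ times. The children of an inserted node never change afterwards. Hence the output is $T_p$ exactly when the call on the root's children makes these $m$ insertions, in some order, and nothing else is inserted.

Let $\tau$ list the insertions from last to first. Undoing insertion $j$ lengthens the list by $p+c_j$. Just before insertion $\tau(i)$, the list therefore has $y_i-1$ trees, where

$$y_i=(i+1)p+s_i.$$

That insertion has probability $\frac12\cdot\frac{2}{y_i(y_i+1)}$. Including the $n+2$ halts, we obtain

$$\mathbf P_\theta(T_p\mid S_p)=2^{-(n+2)}\sum_\tau\prod_{i=1}^m\frac1{y_i(y_i+1)}.\tag{7}$$

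Define $h_i=i+1$ if $s_i=0$, and $h_i=s_i(s_i+1)$ otherwise. In the second case $s_i$ is even and nonzero, so $s_i$ and $s_i+1$ have the same sign and have distinct absolute values in $\{1,\dots,K\}$. In both cases, $h_i$ is a positive divisor of $K!$. Thus

$$N=\sum_{\tau:\,z(\tau)=t}\ \prod_{i=1}^m\frac{K!}{h_i}$$

is a nonnegative integer that does not depend on $p$. It is positive exactly when the partition exists.

**Claim:** $p^t$ divides the reduced denominator of $\mathbf P_\theta(T_p\mid S_p)$ if and only if $p\nmid N$.

If $s_i\ne0$, then $y_i(y_i+1)\equiv h_i \pmod p$. If $s_i=0$, then $y_i(y_i+1)/p\equiv h_i\pmod p$. Since $p>K$, no $h_i$ is divisible by $p$. So the term of $\tau$ in (7) has exactly $z(\tau)$ factors of $p$ in its denominator.

Multiply (7) by $p^t$ and work modulo $p$, among the rationals whose denominators are prime to $p$. The terms with $z(\tau)<t$ vanish, leaving

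$$2^{n+2}(K!)^m\;p^t\,\mathbf P_\theta(T_p\mid S_p)\equiv N\pmod p.$$

The factor $2^{n+2}(K!)^m$ is prime to $p$, and the claim follows.

Finally, $N\le m!\,(K!)^m<2^{K^3}$, so a positive $N$ has fewer than $K^3$ prime divisors. Hence the partition exists if and only if $p^t$ divides the denominator for at least one of the first $K^3$ primes $p>K$. By Chebyshev's bound, these primes are polynomially bounded in $K$. The primes and the trees can therefore be constructed in polynomial time. □

## 5. EVALUATING ROBUSTNESS OF WRAPPERS

The robustness $Rob_{X,\theta}(w)$ of a Boolean XPath $w$ is the probability that $w$ selects at least one node after the document $X$ has been edited. As usual, $w$ is evaluated from a document node placed above the roots.

The hardness proof in [4] encodes a CNF formula in a tree with a node for every occurrence of a variable in a clause. No such encoding is needed, because the substitution probabilities already form a matrix whose permanent we can ask for.

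**THEOREM 3** (Theorem 4 of [4]). *Under either rule, computing $Rob_{X,\theta}(w)$ from $\theta$, $X$ and $w$ is #P-hard.*

**PROOF.** Computing the permanent of an $n\times n$ matrix $A$ with entries in $\{0,1\}$ is #P-hard [11]. We may assume that all row sums $r_i$ are positive.

Let $X=\mathtt b(\mathtt a_1\cdots\mathtt a_n)$. Set all deletion probabilities to 0, and let $p_{stop}=1/2$, $p_{ins}(\mathtt b)=p_{sub}(\mathtt b,\mathtt b)=1$ and $p_{sub}(\mathtt a_i,\mathtt a_j)=A_{ij}/r_i$. Take

$$w=\texttt{/b[.//a}_1\texttt{]}\cdots\texttt{[.//a}_n\texttt{]}.$$

The $n$ original leaves stay together under a root labeled `b`, and all other nodes are labeled `b`. So $w$ holds exactly when the new labels of these $n$ nodes form a permutation of $\mathtt a_1,\dots,\mathtt a_n$. Therefore

$$Rob_{X,\theta}(w)=\sum_\tau\prod_{i=1}^n\frac{A_{i\tau(i)}}{r_i}=\frac{\operatorname{per}(A)}{r_1\cdots r_n}.\qquad\square$$

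The reduction in [4] switches insertions off and uses only child steps, predicates and wildcards. With insertions off, our proof works with $\texttt{/b[a}_1\texttt{]}\cdots\texttt{[a}_n\texttt{]}$, so it covers that fragment as well.

## 6. RELATED WORK

The model, the bound (1) and the statement of Theorem 3 are due to Dalvi, Bohannon and Sha [4]. Parameswaran et al. [10] continue the study of robust wrappers under adversarial and probabilistic change models. We know of no earlier treatment of the insertion order problem in [4]. Emms [5] points out related difficulties in adapting the Zhang–Shasha algorithm to a different stochastic tree distance.

The ingredients of Section 3 have precedents. The prefixes and their count are due to Zhang and Shasha [12], and we have only included a short proof. A recurrence of the same shape as (5), with a subtracted term, is used by Kuboyama, Shin and Kashima [8] to count tree mappings. Multiplying two recursions is the idea behind the Hadamard product of weighted tree automata [6, Section 13.4], which has also been used to compute tree kernels [9]. Our contribution is to derive the transformation probability in this way from two one-tree identities. This removes the auxiliary table and all reasoning about which source node is matched to which target node. It also isolates (4) as the one step that depends on the insertion rule.

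Studying a sum over orderings modulo many primes goes back to Brightwell and Winkler [3]. Arenas, Schild and Subercaseaux [2] isolate the relevant orderings through a pole of highest order, which parallels our use of the power $p^t$. The closest reduction to that of Section 5 is Amarilli's [1, Theorem 2], which counts perfect matchings through the probability of an unordered XML document.

## 7. CONCLUSION

With one-pass insertions, the transformation probability is an inner product of two functions, each depending on a single tree. The main theorem of [4] then follows by multiplying their recursions. With free insertions, exact computation is NP-hard, so the restriction cannot be dropped unless P = NP. Robustness is #P-hard under both rules. We leave open whether the transformation probability under the free rule can be approximated to small relative error in polynomial time.
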